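\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\orth}{\mathrm{orth}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Fast Matrix Multiplication by Plane Rotations:\\ Orthogonal Group-and-Shuffle Factorizations with Parameter Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

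\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how many plane rotations are needed to apply one orthogonal $n\times n$ matrix to $n$ vectors. For Group-and-Shuffle matrices, this is the problem of splitting a factor with $n$ shared blocks into factors with orthogonal $2\times2$ blocks. Treating the vectors separately takes about $n^3/2$ rotations. We prove that $O(n^{2.68})$ rotations suffice for every orthogonal matrix. The factorization is exact, uses no additional coordinates, and has rotation planes that do not depend on the matrix. Near the identity we reduce the count to $n^{\omega+o(1)}$, where $\omega$ is the exponent of matrix multiplication, and show that this exponent is optimal. Finally, we consider local factorizations in which no factor varies faster than the product. We characterize their optimal exponent for orthogonal blocks and show that it is at least $5/2$, whereas well-conditioned general blocks attain $\omega<5/2$.
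\end{abstract}

\section{Introduction}

Plane rotations are a basic tool of numerical linear algebra. A product of rotations works in place, preserves the norm of the data after every step, and accumulates rounding errors slowly \cite{Higham}. Fast transforms such as the Walsh--Hadamard transform have this form. Fast matrix multiplication looks very different: Strassen's algorithm \cite{Strassen} and its successors form redundant linear combinations of the data and rely on cancellation.

Parallel products of rotations belong to the \textit{Group-and-Shuffle} ($\mathcal{GS}$) family \cite{GS}, which also contains the Monarch matrices \cite{Dao22} used in deep learning. We need only its smallest nontrivial block size.

\begin{definition}
Let $N$ be even and let $P_1,\dots,P_{m-1}$ be permutation matrices of order $N$. We denote by $\A_m$ the set of products
\[
A=B_mP_{m-1}B_{m-1}\cdots P_1B_1
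\]
of block-diagonal matrices $B_t$ with real $2\times2$ blocks. Requiring all blocks to be orthogonal gives the subset $\A_m^{\orth}$.
\end{definition}

Our starting point is the work of Aliev and Rakhuba \cite{AR}, and in particular three of its topics. The first is \emph{parameter sharing}, where the blocks of a factor coincide. The second is \emph{hierarchical decomposition}, where large blocks are replaced by products of factors with small blocks. The third is the \emph{sufficiency of orthogonal blocks}: they prove that $\A_m^{\orth}=\A_m\cap\OO(N)$ for $m=3$ and that this can fail for $m\ge4$.

Together these topics raise a question. Consider a factor $\diag(Q_1,\dots,Q_k)$ with $Q_i\in\OO(n)$. If the blocks are independent, a dimension count shows that its hierarchical decomposition needs $m\ge n-1$. If all blocks equal $Q$, the count gives only $m\ge(n-1)/k$. Up to a perfect shuffle, the shared factor is $Q\otimes I_k$, the matrix of the map $Y\mapsto QY$ on $\R^{n\times k}$. With general coefficients, fast matrix multiplication makes this map much cheaper than $k$ separate matrix-vector products. However, general factors cannot simply be replaced by orthogonal ones once $m\ge4$. We ask whether the speedup survives when every operation must be orthogonal.

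\paragraph{1.1. Contributions}
We show that it does, and we measure the cost of orthogonality.
\begin{enumerate}
\item For every $Q\in\OO(n)$, we factor $Q\otimes I_n$ exactly into $O(n^{0.68})$ layers of disjoint rotations in fixed planes, up to signs. This gives matrix multiplication by $O(n^{2.68})$ rotations. For $k\le n$ shared blocks, the number of layers is $O(nk^{-0.32})$ (Theorem~\ref{thm:global}).
\item We prove that the least number of orthogonal factors representing $Q\otimes I_n$ for an open set of matrices $Q$ is $n^{\omega-2+o(1)}$. Thus $\omega$ can be defined in terms of rotations alone (Theorem~\ref{thm:local}).
\item If no factor may vary faster than the product, we prove that the least number of orthogonal factors is $n^{\eta+o(1)}$, for an exponent $1/2\le\eta<0.678$ defined by a tensor decomposition problem. With well-conditioned general blocks, $n^{\omega-2+o(1)}$ factors suffice. In this setting orthogonal blocks cost a power of $n$ (Theorem~\ref{thm:lip}).
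\end{enumerate}
We count the factors only. The angles depend on $Q$, and we treat finding them as preprocessing. The results are asymptotic, and their constants are far too large for direct use.

\paragraph{1.2. Structure of the paper}
Section~\ref{sec:depth} defines the depth of a family of matrices and states the main theorems. Section~\ref{sec:local} treats shared blocks close to the identity. Section~\ref{sec:global} uses that case to correct the errors of a recursion that reaches all of $\OO(n)$. Section~\ref{sec:lower} contains the lower bounds and the comparison with general blocks. The bounds on $\eta$ are proved in Appendix~\ref{app:eta}.

\paragraph{Related Work}
Parallel Givens elimination \cite{SK} factors a single orthogonal matrix into $O(n)$ layers. Most matrices need $\Omega(n^2/\log n)$ rotations even approximately \cite{FB}. We know of no earlier factorization of $Q\otimes I_n$, for general $Q$, into $O(n^{3-\delta})$ rotations with $\delta>0$. Kretschmer's mass production theorem \cite{Kretschmer} has a similar flavor, but it concerns quantum circuits for the tensor power $Q^{\otimes k}$, whereas our object is a direct sum.

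Without orthogonality, $\omega<2.376$ is classical \cite{CW} and is enough for our comparisons; a recent preprint gives $\omega\le9/4$ \cite{OpenAI}. Miller \cite{Miller} showed that a strong componentwise form of stability forces $n^3$ multiplications. The normwise stability of fast algorithms and the size of their coefficients are studied in \cite{DDHK,DL,DPS}. Those algorithms are not products of orthogonal steps. The bilinear algorithm behind our exponent $2.68$ is due to Cohn, Kleinberg, Szegedy and Umans \cite{CKSU}.

Several of our tools come from quantum computing. Lemma~\ref{lem:gadget} adapts the invariant subspace argument of oblivious amplitude amplification \cite{BCCKS,GSLW}. Yuan, Zhang and Zi \cite{YZZ} use randomization to make all blocks of a unitary matrix small. Berry, Rawat, Simon and Low \cite{BRSL} combine this with product formulas in a recursion, and their construction is the closest in method to Section~\ref{sec:global}. Both papers bound the number of $T$ gates needed to approximate one unitary matrix. The use of commutators to restore borrowed workspace follows \cite{BOC}.

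\section{The Depth of a Shared Factor}\label{sec:depth}

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\so(n)$ for the skew-symmetric matrices. A \emph{contraction} is a linear map of norm at most one. Differentials are measured with respect to Frobenius norms. The symbol $\cong$ means equality up to conjugation by a fixed permutation matrix. The constants $C,c>0$ may change from line to line, and depend at most on the parameter $\eps$ or $\theta$ in use.

Let $R(n)$ be the real tensor rank of $n\times n$ matrix multiplication. Recall that $n^\omega\le R(n)\le n^{\omega+o(1)}$, and that $\omega$ is the same over $\R$ and $\mathbb{C}$ \cite[Chapter 15]{BCS}.

For a matrix $X$ and a contraction $Y$, both possibly rectangular, put
\[
\J(X)=\begin{pmatrix}0&-X^\top\\X&0\end{pmatrix},\qquad
\D(Y)=\begin{pmatrix}(I-Y^\top Y)^{1/2}&-Y^\top\\Y&(I-YY^\top)^{1/2}\end{pmatrix}.
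\]
The Halmos dilation $\D(Y)$ is special orthogonal, is smooth for $\|Y\|<1$, and satisfies $\|\D(Y)-I\|\le2\|Y\|$. If $O$ is orthogonal, then $\J(O)^2=-I$, and so
\begin{equation}\label{eq:euler}
e^{s\J(O)}=\cos s\cdot I+\sin s\cdot\J(O).
\end{equation}

\subsection{Layers and Depth}

\begin{definition}
A \emph{pattern} is a partition of the coordinates into sets of size at most two. A \emph{layer} is an orthogonal matrix that is block-diagonal with respect to a pattern. A family $\{A(x)\}\subset\OO(N)$ has \emph{depth} at most $m$ if there are $m$ patterns, independent of $x$, such that every $A(x)$ is a product of $m$ layers with these patterns. It has \emph{smooth depth} at most $m$ if the layers can also be chosen as smooth functions of $x$.
\end{definition}

For even $N$, a family of depth $m$ lies in $\A_{m+2}^{\orth}$ for suitable permutations; the two outer factors are identities. Each of its members is a product of at most $mN/2$ plane rotations and a diagonal matrix of signs. Depth is unchanged by transposition and by $\cong$. Depth bounds add under products, and the larger bound applies to a direct sum.

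We record two standard ways to factor a single block.

\begin{lemma}[Parallel elimination \cite{SK}]\label{lem:qr}
Cut $n$ coordinates into $t\ge2$ consecutive tiles of equal size, except that the last may be smaller. Every $Q\in\OO(n)$ is a product of $2t$ matrices, each of which acts by orthogonal blocks on fixed disjoint pairs of adjacent tiles. In particular, $\OO(n)$ has depth at most $2n$.
\end{lemma}

\begin{proof}
For $i>j$, annihilate the block $(i,j)$ at step $t-i+2j-1$ by an orthogonal transformation of the tile rows $i-1$ and $i$. The pairs used in one step are disjoint, and earlier zeros are preserved. After $2t-3$ steps the matrix is block triangular and orthogonal, hence block-diagonal. Two more steps reduce it to the identity.
\end{proof}

\begin{lemma}\label{lem:inverse}
Let $\Psi:\so(n)\to\SO(n)$ be smooth, with $\Psi(0)=I$ and $\|\dd\Psi_0[Y]-Y\|_F\le\frac14\|Y\|_F$. Suppose its second differential is bounded by $M\ge1$. Then $\Psi$ has a smooth right inverse on $\{Q\in\SO(n):\|Q-I\|_F<1/(8M)\}$. This inverse sends $I$ to $0$, and its differential has norm at most $2$.
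\end{lemma}

\begin{proof}
For $\|Y\|_F\le1/(4M)$, we have $\|\Psi(Y)-I\|<1$, and the differential of $Y\mapsto\operatorname{skew}\Psi(Y)$ is within $1/2$ of the identity. By the contraction principle, this map has a smooth inverse with the stated bound on the ball of radius $1/(8M)$. Finally, an orthogonal $Q$ with $\|Q-I\|<1$ is determined by its skew-symmetric part $K$, since $Q=K+(I+K^2)^{1/2}$.
\end{proof}

\begin{remark}\label{rem:chart}
Let $n$ be even. Divide the pairs of coordinates into $n-1$ perfect matchings, and let $Y_t$ be the part of $Y\in\so(n)$ supported on the $t$-th matching. Lemma~\ref{lem:inverse} applies to $\Psi(Y)=e^{Y_1}\cdots e^{Y_{n-1}}$ with $M=n^2$. Hence $\{Q\in\SO(n):\|Q-I\|<n^{-6}\}$ has smooth depth at most $n-1$. The differential of each layer has norm at most $2$, and at most $1$ at $Q=I$.
\end{remark}

\subsection{Matrix Multiplication with Bounded Coefficients}

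The next definition counts the multiplications of a bilinear algorithm in parallel rounds and limits the norm of each round.

\begin{definition}
Identify $r$-tuples $X=(X_1,\dots,X_r)$ of $n\times n$ matrices with vectors in $\R^{rn^2}$. Let $E_r(n)$ be the least $E$ for which there are contractions $\alpha_e,\beta_e,\gamma_e$ on $\R^{rn^2}$ with
\begin{equation}\label{eq:scheme}
\sum_{\kappa=1}^r\tr(X_\kappa Y_\kappa Z_\kappa)=\sqrt n\,\sum_{e=1}^E\sum_{j=1}^{rn^2}(\alpha_eX)_j(\beta_eY)_j(\gamma_eZ)_j
\quad\text{for all }X,Y,Z.
\end{equation}
We write $E(n)=E_1(n)$ and $\eta=\inf_{\nu\ge1}\nu^{-1}\log_2E(2^\nu)$.
\end{definition}

\begin{proposition}\label{prop:eta}
For powers of two $n$, we have $n^\eta\le E(n)\le n$ and $E(n)=n^{\eta+o(1)}$. Moreover,
\[
\max\{1/2,\ \omega-2\}\le\eta\le\tfrac12\log_265-\tfrac73<0.678 .
\]
\end{proposition}

The proof, in Appendix~\ref{app:eta}, is independent of the rest of the paper.

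\subsection{Main Results}

\begin{theorem}\label{thm:global}
For every $\eps>0$ and all $n\ge2$, $k\ge1$, the family $\{Q\otimes I_k:Q\in\OO(n)\}$ has depth at most
\[
C\,n\,\min(n,k)^{\eta-1+\eps}.
\]
In particular, for $k=n$ the depth is $O(n^{0.68})$ and the number of rotations is $O(n^{2.68})$.
\end{theorem}

\begin{remark}
The theorem covers arbitrary matrix products. If $\|X\|\le1$, then applying $\D(X)$ to $\binom{Y}{0}$ leaves $XY$ in the lower half. It also gives depth $O(n^{0.68})$ for the Kronecker products $U\otimes V$ with $U,V\in\OO(n)$, which are the fully shared two-factor matrices of \cite{AR}.
\end{remark}

\begin{theorem}\label{thm:local}
Let $n\ge2$ range over powers of two. Let $m(n)$ be the least $m$ such that, for some choice of permutations, $Q\otimes I_n\in\A_m^{\orth}$ for all $Q$ in a nonempty open subset of $\SO(n)$. Then
\[
n^{\omega-2}/16\le m(n)\le n^{\omega-2+o(1)}.
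\]
The lower bound remains true with $\A_m$ in place of $\A_m^{\orth}$.
\end{theorem}

In optimization it also matters how fast the factors move when $Q$ moves. We call a smooth factorization
\begin{equation}\label{eq:family}
Q\otimes I_n=B_m(Q)P_{m-1}\cdots P_1B_1(Q),
\end{equation}
defined on a nonempty open subset of $\SO(n)$, \emph{$\Lambda$-Lipschitz} if $\|\dd B_t[\xi]\|_F\le\Lambda\|\xi\otimes I_n\|_F$ for every $t$ and every tangent vector $\xi$. The case $\Lambda=1$ weakens the local isometry property proved for two factors in \cite[Appendix B]{AR}, which bounds the sum of the squared speeds of all factors.

\begin{theorem}\label{thm:lip}
Let $n\ge2$ range over powers of two.
\begin{enumerate}
\item[(a)] If $\Lambda\ge1$ is an integer, every $\Lambda$-Lipschitz factorization \eqref{eq:family} with orthogonal blocks satisfies $m\Lambda\ge n^\eta/8\ge\sqrt n/8$.
\item[(b)] Near every point of $\SO(n)$ there is a $1$-Lipschitz factorization with orthogonal blocks and $m\le n^{\eta+o(1)}$.
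\item[(c)] Near the identity there is a $1$-Lipschitz factorization with general blocks, $\|B_t^{\pm1}\|\le2$, and $m\le n^{\omega-2+o(1)}$.
\end{enumerate}
\end{theorem}

\section{Shared Blocks Close to the Identity}\label{sec:local}

Any bilinear algorithm can be embedded into orthogonal matrices if its output is scaled down far enough. The embedding leaves unwanted data in the other coordinates. In this section we turn it into an exact small rotation that restores those coordinates, and we obtain the following result.

\begin{proposition}\label{prop:local}
For every $\eps>0$ there is a constant $C_0$ with the following property. For all powers of two $n\ge2$ and $k\le n$, the family
\[
\{Q\otimes I_k:\ Q\in\SO(n),\ \|Q-I\|<n^{-C_0}\}
\]
has smooth depth at most $C_0(n/k)\,n^{\omega-2+\eps}$. The differential of each layer has norm at most $n^{C_0}$.
\end{proposition}

\subsection{Splitting the Tangent Space}

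Let $n=2^\nu$ and number the coordinates from zero. For $Z\in\R^{n\times n}$, let $Z^{(0)}$ be its diagonal part. For $1\le j\le\nu$, let $Z^{(j)}$ consist of the entries whose row and column indices first differ in the $j$-th binary digit. Let $\Pi_j$ be the permutation matrix that sorts the coordinates by this digit, so that $\Pi_j^\top Z^{(j)}\Pi_j$ has two zero diagonal blocks of order $n/2$. For $Y\in\so(n)$ we obtain the orthogonal decomposition
\begin{equation}\label{eq:bits}
Y=\sum_{j=1}^\nu Y^{(j)},\qquad Y^{(j)}=\Pi_j\J(X_j)\Pi_j^\top,
\end{equation}
with $X_j$ linear in $Y$. The next lemma splits $X_j$ into tangent vectors to the orthogonal group.

\begin{lemma}\label{lem:eight}
For even $w$, there are signed permutation matrices $O_1,\dots,O_8$ and linear maps $K_i:\R^{w\times w}\to\so(w)$ such that
\[
X=\sum_{i=1}^8O_iK_i(X),\qquad \|X\|_F^2=\sum_{i=1}^8\|K_i(X)\|_F^2 .
\]
\end{lemma}

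\begin{proof}
Put $\iota=\J(1)$ and $\zeta=\diag(1,-1)$. The signed permutation matrices $\sigma\in\{I_2,\iota,\zeta,\iota\zeta\}$ form an orthogonal basis of $\R^{2\times2}$. Write $X=\sum_\sigma\sigma\otimes(S_\sigma+T_\sigma)$ with $S_\sigma$ symmetric and $T_\sigma$ skew-symmetric. The eight terms are mutually orthogonal, and
\[
\sigma\otimes T_\sigma=(\sigma\otimes I)(I_2\otimes T_\sigma),\qquad
\sigma\otimes S_\sigma=(\sigma\iota^{-1}\otimes I)(\iota\otimes S_\sigma).\qedhere
\]
\end{proof}

\subsection{Extracting a Rotation from a Submatrix}

\begin{lemma}\label{lem:gadget}
Suppose the leading $d\times d$ submatrix of $W\in\OO(N)$ equals $sO$, where $O\in\OO(d)$ and $0<s\le1/2$. Then $e^{s\J(O)}\oplus I_{N-d}$ is a product of six matrices $I_d\oplus W^{\pm1}$ and five layers. These layers and the order of the factors depend only on $s,d,N$.
\end{lemma}

\begin{proof}
Put $\bar s=\sqrt{1-s^2}$. The first $d$ columns of $W$ are $\binom{sO}{\bar sV}$ with $V^\top V=I_d$. Hence $\Theta=\diag(I_d,O,V)$ embeds $\R^3\otimes\R^d$ isometrically into $\R^{d+N}$, and
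\[
g\longmapsto\widehat g=I+\Theta\bigl((g-I_3)\otimes I_d\bigr)\Theta^\top
\]
is a homomorphism defined on $\SO(3)$. Our target is $\widehat g$, where $g$ is the rotation by the angle $s$ in the plane $(e_1,e_2)$.

Let $g_\pm(\varphi)$ be the rotation by $\varphi$ in the plane $(e_1,\pm se_2+\bar se_3)$. With $Z=\diag(I_d,-I_d,I_{N-d})$ we have
\[
\widehat{g_+(\varphi)}=(I_d\oplus W)\bigl(e^{\varphi\J(I_d)}\oplus I_{N-d}\bigr)(I_d\oplus W^\top),\qquad
\widehat{g_-(\varphi)}=Z\,\widehat{g_+(\varphi)}\,Z .
\]
Both $Z$ and $e^{\varphi\J(I_d)}\oplus I$ are layers. It therefore suffices to write $g=g_+(\varphi_1)g_-(\varphi_2)g_+(\varphi_3)$.

The axes $v_\pm=\bar se_2\mp se_3$ of $g_\pm$ meet at the angle $2\arcsin s$. As $\varphi_2$ runs over $[0,\pi]$, the angle between $v_+$ and $g_-(\varphi_2)v_+$ takes all values in $[0,4\arcsin s]$. The angle between $v_+$ and $gv_+$ is at most $s$, so we can choose $\varphi_2$ to match it. Then some $\varphi_1$ gives $g_+(\varphi_1)g_-(\varphi_2)v_+=gv_+$. The remaining rotation fixes $v_+$, so it equals some $g_+(\varphi_3)$.
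\end{proof}

\subsection{One Level of the Recursion}

Let $a\ge2$ be a power of two. A bilinear algorithm for $a\times a$ matrices with $R\le a^3$ multiplications is an identity
\begin{equation}\label{eq:bilinear}
X\otimes I_a=U\diag(X_1,\dots,X_R)\,V,\qquad X_\rho=\sum_{u,v=1}^a c_{\rho uv}X_{uv}.
\end{equation}
After rescaling, we may assume that $U\in\R^{a^2\times R}$ and $V\in\R^{R\times a^2}$ are contractions. Choose $\mu\ge1$ with $\sum_{u,v}|c_{\rho uv}|\le\mu$ for all $\rho$. If the entries $X_{uv}$ are square blocks, then linearity gives
\begin{equation}\label{eq:blockform}
X\otimes I_a\cong(U\otimes I)\diag(X_1,\dots,X_R)(V\otimes I),\qquad \|X_\rho\|\le\mu\|X\|.
\end{equation}

We first allow some workspace. Consider the following family of matrices of order $2ank$:
\[
\mathcal L(n,k,\delta)=\{(Q\otimes I_k)\oplus I_{(2a-1)nk}:\ Q\in\SO(n),\ \|Q-I\|<\delta\}.
\]
Its members act as the identity on the workspace. Coordinates that hold other data can therefore serve as workspace.

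\begin{lemma}\label{lem:step}
Let $n\ge4a$ and $k\ge a$ be powers of two, and let $0<\delta\le1$. If $\mathcal L(n/a,k/a,\delta)$ has smooth depth at most $m'$, then $\mathcal L(n,k,c\delta/(\mu n^4))$ has smooth depth at most
\[
C\log n\,\bigl(a^3+\lceil R/a^2\rceil\,m'\bigr),
\]
where $C$ and $c$ are absolute constants.
\end{lemma}

\begin{proof}
Put $q=8\log_2n$ and $s=\delta/(4\mu q)$.

\emph{Step 1: reduction to the matrices $e^{s\J(O)}$.}
By \eqref{eq:bits} and Lemma~\ref{lem:eight}, after renumbering, every $Y\in\so(n)$ has the form
\[
Y=\sum_{j=1}^qY_j,\qquad Y_j=\Pi_j\J(O_jK_j)\Pi_j^\top,\qquad \sum_j\|Y_j\|_F^2=\|Y\|_F^2.
\]
Here $\Pi_j$ and $O_j$ are fixed, and $K_j\in\so(n/2)$ is linear in $Y$. Define
\[
\Psi(Y)=\prod_{j=1}^q\Pi_j\,\exp\!\bigl(s\J(O_je^{K_j/\sin s})\bigr)\,\exp\!\bigl(-s\J(O_j)\bigr)\,\Pi_j^\top .
\]
Then $\Psi(0)=I$, and \eqref{eq:euler} gives $\dd\Psi_0[Y]=\sum_jY_j\,\Pi_je^{-s\J(O_j)}\Pi_j^\top$. Hence
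\[
\|\dd\Psi_0[Y]-Y\|_F\le s\sqrt q\,\|Y\|_F\le\tfrac14\|Y\|_F .
\]
Again by \eqref{eq:euler}, the first and second differentials of each of the $q$ factors are bounded by $1$ and $1/\sin s$. So Lemma~\ref{lem:inverse} applies with $M=3q^2/s$. Every $Q$ with $\|Q-I\|<c\delta/(\mu n^4)$ thus equals $\Psi(Y)$, with $Y$ smooth in $Q$.

Each $e^{-s\J(O_j)}$ is a fixed layer, because $O_j$ is a signed permutation matrix. It remains to factor $e^{s\J(O)}\otimes I_k\cong e^{s\J(O\otimes I_k)}$ smoothly in $O\in\OO(n/2)$.

\emph{Step 2: an orthogonal matrix containing $sO\otimes I_k$.}
Apply \eqref{eq:blockform} to $X=O$. The blocks $X_\rho$ have order $n/(2a)$ and norm at most $\mu$. Put $w=nk/(2a^2)$, and take disjoint coordinate spaces $S_0,S_1,S_2,S_3$ of dimensions $a^2w$, $Rw$, $Rw$, $a^2w$. Let $W$ perform the following operations in order:
\begin{enumerate}
\item[(i)] apply $\D(V\otimes I_w)$ on $S_0\oplus S_1$;
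\item[(ii)] apply $\D\bigl(\bigoplus_\rho sX_\rho\otimes I_{k/a}\bigr)\cong\bigoplus_\rho\D(sX_\rho)\otimes I_{k/a}$ on $S_1\oplus S_2$;
\item[(iii)] apply $\D(U\otimes I_w)$ on $S_2\oplus S_3$;
\item[(iv)] exchange $S_3$ and $S_0$.
\end{enumerate}
The only route from $S_0$ to $S_3$ in (i)--(iii) passes through the three lower left blocks. By \eqref{eq:blockform}, the submatrix of $W$ on $S_0$ is therefore $sO\otimes I_k$, for a fixed ordering of the coordinates. Lemma~\ref{lem:gadget} now gives $e^{s\J(O\otimes I_k)}\oplus I$. It uses $(3a^2+2R)w\le2ank$ coordinates, which are available.

\emph{Step 3: the depth of $W$.}
Operations (i) and (iii) are direct sums of copies of fixed matrices of order $a^2+R$. By Lemma~\ref{lem:qr}, each has depth at most $4a^3$. Operation (iv) is a layer.

In (ii) we have $\D(sX_\rho)\in\SO(n/a)$ and $\|\D(sX_\rho)-I\|\le2s\mu<\delta$. Together with its workspace, each summand is a member of $\mathcal L(n/a,k/a,\delta)$ and occupies $2ank/a^2$ coordinates. We can thus apply $a^2$ summands at once, dividing all remaining coordinates among them as workspace. So (ii) has smooth depth at most $\lceil R/a^2\rceil m'$.

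The whole construction uses $W^{\pm1}$ a total of $6q$ times, along with $6q$ further layers.
\end{proof}

\subsection{Complexity Analysis}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Put $\theta=\eps/6$. Fix a power of two $a_0\ge2$ with $R(a_0)\le a_0^{\omega+\theta}$, and fix an algorithm of this rank. Its tensor powers give \eqref{eq:bilinear} for every power $a$ of $a_0$, with $R\le\min(a^3,a^{\omega+\theta})$ and $\mu\le a^C$. Choose such an $a$ with $n^\theta\le a<a_0n^\theta$.

If $k<2a$, then Remark~\ref{rem:chart} gives smooth depth at most $n\le2an/k$, which is enough. Otherwise, divide the $k$ copies of $Q$ into $2a$ groups of $k_0=k/(2a)$ copies. Treat one group at a time, using the others as workspace. This reduces the problem to $\mathcal L(n,k_0,\delta)$, at the cost of a factor $2a$ in depth.

Let $L$ be the largest integer with $a^L\le k_0$. Then $L\le1/\theta$ and
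\[
2a\le n/a^L<2a^2n/k .
\]
Start from Remark~\ref{rem:chart} for blocks of order $n/a^L$, and apply Lemma~\ref{lem:step} $L$ times. The smooth depth is at most
\[
2a\,\bigl(Ca^{\omega-2+\theta}\log n\bigr)^L\,\bigl(a^3+2a^2n/k\bigr)
\le C(\log n)^{1/\theta}\,(n/k)\,n^{\omega-2+5\theta},
\]
which is within the stated bound.

Each level decreases the radius by a factor of at most $n^C$. The maps $Q\mapsto\D(sX_\rho)$ that pass to the next level have differentials of norm at most $n^C$. Since the number of levels is bounded, the final radius is at least $n^{-C_0}$, and the differentials of the layers are at most $n^{C_0}$, for a suitable $C_0$.
\end{proof}

\section{Arbitrary Shared Blocks}\label{sec:global}

Reaching a general $Q$ by repeating Proposition~\ref{prop:local} would take about $n^{C_0}$ repetitions. Instead, we use a second recursion, based on \eqref{eq:scheme}, in which the generators stay small. Each of its steps is only approximate. The key observation is that \emph{the error of a step is itself a shared factor close to the identity}, so Proposition~\ref{prop:local} removes it exactly.

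We use Suzuki's product formulas \cite{Suzuki}; see \cite{CSTWZ} for the error bound.

\begin{proposition}[Suzuki]\label{prop:suzuki}
For every $p\ge1$ there is a constant $C_p$ with the following property. For every $E$ there is a sequence of at most $C_pE$ pairs $(e_i,\lambda_i)\in\{1,\dots,E\}\times[-1,1]$ such that, for all skew-symmetric $H_1,\dots,H_E$ of any common order,
\[
\Bigl\|\exp\Bigl(\sum_eH_e\Bigr)-\prod_i\exp(\lambda_iH_{e_i})\Bigr\|\le C_p\Bigl(\sum_e\|H_e\|\Bigr)^{p+1}.
\]
\end{proposition}

\subsection{Small Generators}

Fix $0<\theta\le1/2$. Let $n$ be a sufficiently large power of two, and let $a$ be the power of two with $n^\theta\le a<2n^\theta$. For $r=1$, identity \eqref{eq:scheme} in size $a$ can be written as
\begin{equation}\label{eq:layered}
X\otimes I_a=\sum_{e=1}^EU_e\diag(X_{e,1},\dots,X_{e,a^2})\,V_e,\qquad X_{e,j}=\sqrt a\,(\alpha_eX)_j,
\end{equation}
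with contractions $U_e,V_e,\alpha_e$.

We may take $U_e$ and $V_e$ orthogonal. Indeed, a contraction of even order is half the sum of four orthogonal matrices. To see this, pair its singular values and write each pair as $xI_2+y\diag(1,-1)$ with $|x|,|y|\le1$; then note that $xI_2$ and $yI_2$ are averages of two rotations. Expanding $U_e$ and $V_e$ in this way gives \eqref{eq:layered} with orthogonal $U_e,V_e$ and, by Proposition~\ref{prop:eta},
\[
E=16E(a)\le\min(16a,\ Ca^{\eta+\theta}).
\]

Let $L\le1/\theta$ be the largest integer with $a^L\le n/4$, and put $n_\ell=n/a^\ell$ for $0\le\ell\le L$. If $X$ has order $n_\ell$ with $\ell<L$, we view it as an $a\times a$ block matrix. The formula for $X_{e,j}$ then defines matrices of order $n_{\ell+1}$, which we call the \emph{children} of $X$. Since $\alpha_e$ is a contraction,
\begin{equation}\label{eq:energy}
\sum_j\|X_{e,j}\|_F^2\le a\|X\|_F^2\qquad\text{for each }e.
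\end{equation}
The \emph{descendants} of $X$ are $X$ itself, its children, their children, and so on down to order $n_L$. We call $X$ \emph{small} if all its descendants have norm at most $h=n^{-2\theta}/32$. Note that $Eh\le n^{-\theta}$. If $X$ is small, then so is $\lambda X_{e,j}$ for $|\lambda|\le1$.

\begin{lemma}\label{lem:small}
The family $\{e^{\J(X)}\otimes I_{n/4}:X\in\R^{n\times n}\text{ small}\}$ has depth at most $Cn^{\eta+5\theta}$. For $X$ near zero, the same bound holds for the smooth depth, with every layer $B$ satisfying
\begin{equation}\label{eq:speed}
\|\dd B_0[X]\|_F\le\|\J(X)\otimes I_{n/4}\|_F .
\end{equation}
\end{lemma}

\begin{proof}
Let $m_\ell$ be the depth of the corresponding family with $n_\ell$ in place of $n$. Since $n_L<4a$, Lemma~\ref{lem:qr} gives $m_L\le16a$.

Let $\ell<L$, let $X$ be small of order $n_\ell$, and put $k'=n_{\ell+1}/4$. By the block form of \eqref{eq:layered}, we have $e^{\J(X)}\otimes I_{n_\ell/4}\cong e^H\otimes I_{k'}$, where
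\[
H=\sum_{e=1}^EH_e,\qquad H_e=\Gamma_e\,\J\Bigl(\bigoplus_jX_{e,j}\Bigr)\Gamma_e^\top,\qquad
\Gamma_e=\diag(V_e^\top,U_e)\otimes I_{n_{\ell+1}} .
\]
These matrices have order $2an_\ell\le n^2$, and $\|H_e\|\le h$.

Let $C_0$ be the constant of Proposition~\ref{prop:local} for $\eps=\theta$. Let $S$ be the product in Proposition~\ref{prop:suzuki} with $p=\lceil2C_0/\theta\rceil$, and put $\Delta=e^HS^{-1}$. Then
\begin{equation}\label{eq:correction}
e^H\otimes I_{k'}=(\Delta\otimes I_{k'})(S\otimes I_{k'}).
\end{equation}

Each factor $e^{\lambda H_e}\otimes I_{k'}$ of $S\otimes I_{k'}$ is conjugate, by $\Gamma_e\otimes I_{k'}$ and a fixed permutation, to
\[
\bigoplus_je^{\J(\lambda X_{e,j})}\otimes I_{k'} .
\]
By Lemma~\ref{lem:qr}, its depth is at most $m_{\ell+1}+4a^2$.

The error $\Delta\in\SO(2an_\ell)$ satisfies $\|\Delta-I\|\le C_pn^{-\theta(p+1)}<n^{-2C_0}$ for large $n$. It occurs with multiplicity $k'$, and $2an_\ell/k'=8a^2$. Proposition~\ref{prop:local} and the inequality $\omega-2\le\eta$ bound the depth of $\Delta\otimes I_{k'}$ by
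\[
8C_0a^2(2an_\ell)^{\omega-2+\theta}\le Ca^4n_\ell^{\eta+\theta}.
\]
Hence \eqref{eq:correction} gives $m_\ell\le Ca^{\eta+\theta}m_{\ell+1}+Ca^4n_\ell^{\eta+\theta}$. Divide by $n_\ell^{\eta+\theta}$ and iterate over the $L\le1/\theta$ levels. We obtain $m_0\le Ca^4n^{\eta+\theta}\le Cn^{\eta+5\theta}$.

For the second assertion, use Remark~\ref{rem:chart} at level $L$. All layers are then smooth near $X=0$, and the analogue of \eqref{eq:speed} holds at level $L$. Suppose it holds at level $\ell+1$. The layers of $\Gamma_e$ are constant. The layers of $\Delta\otimes I_{k'}$ have zero differential at $X=0$, because $\Delta=I+O(\|X\|^2)$. Every other layer is a direct sum of layers for the children, so \eqref{eq:energy} gives
\[
\|\dd B_0[X]\|_F^2\le2k'\sum_j\|\lambda X_{e,j}\|_F^2\le2ak'\|X\|_F^2=\|\J(X)\otimes I_{n_\ell/4}\|_F^2 .\qedhere
\]
\end{proof}

\subsection{From Random Blocks to All Blocks}

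The factor $\sqrt n$ in \eqref{eq:scheme} is chosen so that the descendants of a typical orthogonal matrix do not grow.

\begin{lemma}\label{lem:random}
Let $\mathcal G\subset\SO(n)$ be the set of matrices all of whose descendants have norm at most $2\log n$. For large $n$, its normalized Haar measure exceeds $1/2$.
\end{lemma}

\begin{proof}
We use concentration of measure on $\SO(n)$ \cite[Theorem 5.17]{Meckes}. For $n\ge4$, a function with Lipschitz constant $\lambda$ in the Frobenius norm deviates from its mean by more than $t$ with probability at most $2\exp(-nt^2/(48\lambda^2))$.

A descendant of $Q$ of order $n_\ell$ has the form $X=\sum_{u,v}M_{uv}Q_{uv}$, where $Q_{uv}$ are the blocks of $Q$ of this order. The fixed matrix $M$ is a Kronecker product of $\ell$ matrices of Frobenius norm at most $\sqrt a$. Thus $\|M\|_F^2\le n/n_\ell$. For unit vectors $x,y$, the function $y^\top Xx=\langle M\otimes yx^\top,Q\rangle$ has mean zero and Lipschitz constant at most $\sqrt{n/n_\ell}$.

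The unit sphere in $\R^{n_\ell}$ has a $1/4$-net of size at most $9^{n_\ell}$. The norm $\|X\|$ is at most twice the maximum of $|y^\top Xx|$ over this net. For large $n$ it follows that
\[
\Pr\bigl(\|X\|>2\log n\bigr)\le2\cdot81^{n_\ell}e^{-n_\ell(\log n)^2/48}\le2e^{-(\log n)^2/50}.
\]
There are at most $(L+1)(Ea^2)^L\le Cn^3$ descendants, so a union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
We may assume $\eps\le1$. Put $\theta=\eps/8$. Bounded values of $\min(n,k)$ are covered by Lemma~\ref{lem:qr}. A block of determinant $-1$ requires only one more layer of signs.

\emph{Case 1: $k=n$ is a power of two.}
Put $T=\lceil\pi(\log n)/h\rceil$. For $Q\in\mathcal G$, the matrix $X=\pi Q/(2T)$ is small. By \eqref{eq:euler}, the $T$-th power of $e^{\J(X)}$ is $\J(Q)$. Moreover, $\J(Q)\J(I)^{-1}=\diag(Q^\top,Q)$. By Lemma~\ref{lem:small}, the family
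\[
\{\diag(Q,Q^\top)\otimes I_{n/4}:Q\in\mathcal G\}
\]
has depth at most $CTn^{\eta+5\theta}\le Cn^{\eta+\eps}$.

For every $F\in\SO(n)$, the sets $\mathcal G$ and $F\mathcal G^{-1}$ intersect, by Lemma~\ref{lem:random}. So $F$ is a product of two members of $\mathcal G$. At twice the depth we obtain $\diag(F,F')\otimes I_{n/4}$ for some $F'\in\SO(n)$.

To remove $F'$, write a given $Q\in\SO(n)$ as a direct sum of $n/2$ plane rotations in a suitable orthonormal basis. Let $F$ rotate the same planes by half the angles, and let $G$ act as $\diag(1,-1)$ in each plane. Since $4$ divides $n$, both lie in $\SO(n)$, and
\begin{equation}\label{eq:commutator}
Q=FGF^{-1}G^{-1}.
\end{equation}
The commutator of $\diag(F,F',I,I)$ and $\diag(G,I,G',I)$ is $\diag(Q,I,I,I)$. After tensoring with $I_{n/4}$, this applies $Q$ to a quarter of the $n$ vectors and restores the others. Four repetitions give $Q\otimes I_n$ in depth $Cn^{\eta+\eps}$. None of the patterns depends on $Q$.

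\emph{Case 2: general $n$ and $k$.}
Let $w$ be the power of two with $\min(n,k)/4<w\le\min(n,k)/2$. First take $Q\in\SO(w)$. Case 1 applies $Q$ to $\lfloor k/w\rfloor$ groups of $w$ vectors in parallel. Since $k\ge2w$, the remaining vectors form the intersection of two sets of $w$ vectors. Use \eqref{eq:commutator} with $F$ acting on one set and $G$ on the other. The commutator acts as $Q$ on the intersection and as the identity elsewhere. Hence $\{Q\otimes I_k:Q\in\OO(w)\}$ has depth at most $Cw^{\eta+\eps}$.

Now apply Lemma~\ref{lem:qr} to $Q\in\OO(n)$ with tiles of size $w/2$. It gives $O(n/w)$ stages. The blocks of a stage have order $w$, with at most one exception, which we border by an identity matrix and treat separately. The total depth is at most $C(n/w)w^{\eta+\eps}$, as claimed.
\end{proof}

\section{Lower Bounds and the Sufficiency of Orthogonal Blocks}\label{sec:lower}

Both lower bounds come from differentiating the factorization, a classical way to extract a bilinear algorithm (see \cite{BCS}). Suppose \eqref{eq:family} holds with smooth factors near $Q_0$. The factors are invertible, since their product is. For $K\in\so(n)$, define at $Q_0$
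\[
\Omega_t(K)=B_t^{-1}\,\dd B_t[Q_0K],\qquad W_t=P_{t-1}B_{t-1}\cdots P_1B_1,\qquad W_1=I.
\]
The product rule gives $K\otimes I_n=\sum_tW_t^{-1}\Omega_t(K)W_t$. By Lemma~\ref{lem:eight}, every $X\in\R^{n\times n}$ then satisfies
\begin{equation}\label{eq:derivative}
X\otimes I_n=\sum_{i=1}^8\sum_{t=1}^m(O_i\otimes I_n)\,W_t^{-1}\,\Omega_t(K_i(X))\,W_t .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
The upper bound is Proposition~\ref{prop:local} with $k=n$.

For the lower bound, suppose $Q\otimes I_n\in\A_m$ on a nonempty open set. The tuples $(Q,B_1,\dots,B_m)$ with $Q\in\SO(n)$ that satisfy \eqref{eq:family} form a real algebraic set. Such a set is a finite union of smooth manifolds \cite[Section 2.9]{BCR}. Its projection to $\SO(n)$ has positive measure. By Sard's theorem, the projection is a submersion at some point of one of these manifolds, so it has a smooth local section.

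Thus \eqref{eq:derivative} holds. Each $\Omega_t(K_i(X))$ has at most $2n^2$ nonzero entries, and they are linear in $X$. Hence $n^\omega\le R(n)\le16mn^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
(a) For orthogonal blocks, each $W_t$ is orthogonal and each $\Omega_t$ has skew-symmetric $2\times2$ blocks. So $\Omega_t(K_i(X))$ is the fixed orthogonal matrix $I_{n^2/2}\otimes\J(1)$ times a diagonal matrix. This diagonal matrix is linear in $X$, and its Frobenius norm is at most $\Lambda\sqrt n\,\|X\|_F$. Splitting each term of \eqref{eq:derivative} into $\Lambda$ equal parts gives an identity of the form \eqref{eq:scheme}. Therefore $n^\eta\le E(n)\le8m\Lambda$.

(b) We may assume that $n$ is large, since Remark~\ref{rem:chart} can replace the next step for bounded $n$. By \eqref{eq:bits} and the inverse function theorem, every $Q$ near $I$ equals $\prod_je^{Y^{(j)}}$. Here $Y$ is smooth in $Q$, and its differential at $I$ is the identity. Each $e^{Y^{(j)}}\otimes I_n$ consists of eight copies of $e^{\J(X_j)}\otimes I_{n/8}$, up to a permutation. Apply Lemma~\ref{lem:small} in order $n/2$. We obtain $n^{\eta+o(1)}$ smooth layers that satisfy the Lipschitz inequality with $\Lambda=1$ at $I$, and hence with $\Lambda=2$ nearby.

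Write each layer as $B(Q)=B(I)\widetilde B(Q)$, where the blocks of $\widetilde B(Q)$ are small rotations. Replace it by the two layers $B(I)\widetilde B(Q)^{1/2}$ and $\widetilde B(Q)^{1/2}$. Halving the angles halves their derivatives, so the new factorization is $1$-Lipschitz.

For another base point $Q_0$, write $Q=Q_0(Q_0^\top Q)$. The constant matrix $Q_0\otimes I_n$ is factored by Theorem~\ref{thm:global}.

(c) Take $\eps>0$ and the constant $C_0$ of Proposition~\ref{prop:local}. Let $\kappa$ be the power of two with $3n^{C_0}\le\kappa<6n^{C_0}$, and put $S=\diag(I_{n/2},\kappa I_{n/2})$. Then
\[
S\J(X)S^{-1}+S^{-1}\J(X')S=\begin{pmatrix}0&-(\kappa^{-1}X+\kappa X')^\top\\ \kappa X+\kappa^{-1}X'&0\end{pmatrix}.
\]
Given $Z\in\R^{n\times n}$, choose $X_j$ and $X_j'$ so that this matrix equals $\Pi_j^\top Z^{(j)}\Pi_j$. They are linear in $Z$ and have Frobenius norm at most $2\|Z\|_F/\kappa$. The map
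\[
Z\longmapsto e^{Z^{(0)}/2}\,e^{Z^{(0)}/2}\prod_{j=1}^{\log_2n}\Pi_j\,S\,e^{\J(X_j)}\,S^{-2}\,e^{\J(X_j')}\,S\,\Pi_j^\top
\]
sends $0$ to $I$, and its differential there is the identity. It therefore parametrizes a neighborhood of $I$ in $\mathrm{GL}_n(\R)$.

Tensor this product with $I_n$. Each $S^{\pm1}\otimes I_n$ is a product of $\log_2\kappa=O(\log n)$ constant diagonal factors with entries in $\{1/2,1,2\}$. Factor $e^{\J(X_j)}\otimes I_n$ and $e^{\J(X_j')}\otimes I_n$ by Proposition~\ref{prop:local}. At $Z=0$, the derivative of each resulting layer in the direction $Z\ne0$ has norm at most
\[
n^{C_0}\cdot2\sqrt2\,\|Z\|_F/\kappa<\|Z\otimes I_n\|_F .
\]
The two remaining diagonal factors have derivatives of norm at most $\frac12\|Z\otimes I_n\|_F$. These strict bounds persist near $I$. Restricting to $\SO(n)$ gives a $1$-Lipschitz factorization with $O(n^{\omega-2+\eps}\log n)$ factors, all satisfying $\|B_t^{\pm1}\|\le2$.
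\end{proof}

\section{Conclusion}

We have shown that parameter sharing reduces the depth of an orthogonal $\mathcal{GS}$ factorization by a power of the number of shared blocks. As a result, matrices can be multiplied with $O(n^{2.68})$ plane rotations. Locally, rotations attain the exponent $\omega$. Under a Lipschitz condition on the factors, the optimal exponent is $2+\eta\ge5/2$, and general blocks are polynomially more efficient.

Two questions are not settled here. We have not determined the exact value of $\eta$. Also, without the Lipschitz condition, we know only that the number of rotations needed for all $Q\in\OO(n)$ lies between $n^{\omega-o(1)}$ and $n^{2+\eta+o(1)}$, when rotations are counted in full layers. By Theorem~\ref{thm:lip}(a), any such construction with exponent below $5/2$ must use factors that vary polynomially faster than their product.

\appendix
\section{Bounds on the Exponent $\eta$}\label{app:eta}

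In this appendix we prove Proposition~\ref{prop:eta}.

\paragraph{Elementary bounds}
The products $X_{uv}Y_{vw}Z_{wu}$ with a fixed value of $u+v+w$ modulo $n$ use each variable exactly once. Hence $E_r(n)\le n$. Identity \eqref{eq:scheme} gives $n^\omega\le R(n)\le n^2E(n)$, so $\eta\ge\omega-2$.

The bound $\eta\ge1/2$ is the usual nuclear norm estimate for matrix multiplication \cite{Derksen}. Put $r=1$, substitute $(X,Y,Z)=(e_ue_v^\top,e_ve_w^\top,e_we_u^\top)$ in \eqref{eq:scheme}, and sum over $u,v,w$. Let $\alpha_{ej},\beta_{ej},\gamma_{ej}$ be the $j$-th rows of the three contractions, reshaped into matrices. They have Frobenius norm at most one, so
\[
n^3=\sqrt n\sum_{e,j}\tr(\alpha_{ej}\beta_{ej}\gamma_{ej})\le n^{5/2}E(n).
\]

\paragraph{Composition}
The following is a norm-controlled form of the standard recursion for direct sums of matrix products \cite[Chapter 15]{BCS}.

\begin{lemma}\label{lem:compose}
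We have $E_r(nn')\le E_r(n)E_r(n')$ and $E(n)\le rE_r(n)$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:scheme} in size $n$ to matrices with $n'\times n'$ blocks. Each product of three scalars becomes the trace of a product of three blocks. For each $e$, divide the $rn^2$ traces into $n^2$ groups of $r$, and apply the identity in size $n'$ to each group. The resulting maps have the form $(I_{n^2}\otimes\alpha'_{e'})(\alpha_e\otimes I)$, so they are contractions. The scalar factor is $\sqrt{nn'}$.

For the second inequality, set all matrices but the first in each tuple to zero, and cut the range of $j$ into $r$ parts of size $n^2$.
\end{proof}

The first inequality and Fekete's lemma give $E(n)=n^{\eta+o(1)}$ along powers of two. The two inequalities together give $E(a^L)\le rE_r(a)^L$. Letting $L\to\infty$, we obtain
\begin{equation}\label{eq:etabound}
\eta\le\log_aE_r(a)\qquad\text{for every $r$ and every power of two $a\ge2$.}
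\end{equation}

\paragraph{The group construction}
We use the two-families construction of \cite[Sections 4--6]{CKSU}, and verify the property we need. Let $S_1,\dots,S_t$ be the $\ell$-element subsets of $\{1,\dots,2\ell\}$, so $t=\binom{2\ell}{\ell}$. Let $\mathsf A_x\subset\mathbb Z_{65}^{2\ell}$ consist of the vectors with support exactly $S_x$. Let $\mathsf B_x$ consist of those whose support is exactly the complement of $S_x$. A difference of an element of $\mathsf A_x$ and an element of $\mathsf B_y$ has full support if and only if $x=y$.

By Behrend's theorem \cite{Behrend}, there is a set $\Sigma\subset\{1,\dots,\lfloor t/3\rfloor\}$ of size $t^{1-o(1)}$ without nontrivial three-term arithmetic progressions. Consider the triples $\kappa=(x,x+s,x+2s)$ with $1\le x\le t/3$ and $s\in\Sigma$, and let $r$ be their number. In the group $\mathsf G=(\mathbb Z_{65}^{2\ell})^3$, put
\[
\mathsf I_\kappa=\mathsf A_{\kappa_1}\times\{0\}\times\mathsf B_{\kappa_3},\qquad
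\mathsf J_\kappa=\mathsf B_{\kappa_1}\times\mathsf A_{\kappa_2}\times\{0\},\qquad
\mathsf L_\kappa=\{0\}\times\mathsf B_{\kappa_2}\times\mathsf A_{\kappa_3}.
\]
Each of these sets has $a=64^{2\ell}$ elements. As $\ell\to\infty$,
\begin{equation}\label{eq:sizes}
r=t^{2-o(1)}=a^{1/3-o(1)},\qquad |\mathsf G|=65^{6\ell}=a^{\frac12\log_265}.
\end{equation}

Suppose that $(i-j)+(j'-l)+(l'-i')=0$, where
\[
(i,j)\in\mathsf I_u\times\mathsf J_u,\qquad (j',l)\in\mathsf J_v\times\mathsf L_v,\qquad (l',i')\in\mathsf L_w\times\mathsf I_w .
\]
The first component reads $i_1-j_1=i_1'-j_1'$. Its left side has full support, so $v_1=w_1$. In the same way, the other two components give $u_2=w_2$ and $u_3=v_3$. These three equalities imply that the steps of the progressions $u,v,w$ satisfy $s_u+s_w=2s_v$. By the choice of $\Sigma$ the steps coincide, and then $u=v=w$. Disjointness of supports now gives $i=i'$, $j=j'$ and $l=l'$.

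Taking $v=w$ and $l=l'$ shows that the map $(\kappa,i,j)\mapsto i-j$ is injective. The same holds for $j-l$ and $l-i$.

Index $X_\kappa$, $Y_\kappa$, $Z_\kappa$ by $\mathsf I_\kappa\times\mathsf J_\kappa$, $\mathsf J_\kappa\times\mathsf L_\kappa$, $\mathsf L_\kappa\times\mathsf I_\kappa$, respectively. For a character $\chi$ of $\mathsf G$, put
\[
(F_1X)_\chi=\sum_{\kappa,i,j}\chi(i-j)(X_\kappa)_{ij},
\]
and define $F_2Y$ and $F_3Z$ analogously. Orthogonality of characters gives
\begin{equation}\label{eq:fourier}
\sum_\kappa\tr(X_\kappa Y_\kappa Z_\kappa)=\frac1{|\mathsf G|}\sum_\chi(F_1X)_\chi(F_2Y)_\chi(F_3Z)_\chi .
\end{equation}
Put $d=ra^2$. Each $F_i$ consists of $d$ distinct columns of the character table. Thus $d\le|\mathsf G|$, we have $F_i^*F_i=|\mathsf G|I_d$, and every row of $F_i$ has squared norm $d$.

\paragraph{Grouping the characters into rounds}
We use the matrix Chernoff inequality \cite{Tropp}. Consider a sum of independent positive semidefinite $d\times d$ matrices of norm at most $\rho$, whose expectation has norm $\mu$. For $y\ge e$, the norm of the sum exceeds $y\mu$ with probability at most $d(e/y)^{y\mu/\rho}$.

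Assign each character independently and uniformly to one of $g=\lceil|\mathsf G|/d\rceil$ classes. Apply the inequality to the Gram matrix of the rows of $F_i$ in one class, with
\[
\rho=d,\qquad \mu=|\mathsf G|/g\in[d/2,d],\qquad y=\log|\mathsf G| .
\]
The failure probability decays faster than any power of $|\mathsf G|$. For large $\ell$, there is therefore an assignment for which all $3g$ submatrices have norm at most $\sqrt{d\log|\mathsf G|}$.

Cut the classes into at most $2g$ pieces, each with at most $d$ characters, and pad the corresponding submatrices with zero rows. Take the real part of \eqref{eq:fourier}. Each piece contributes four terms of the form
\[
\tau\sum_{j=1}^d(\alpha X)_j(\beta Y)_j(\gamma Z)_j,\qquad \tau=\frac{(d\log|\mathsf G|)^{3/2}}{|\mathsf G|},
\]
with real contractions $\alpha,\beta,\gamma$. Each such term is a sum of $\lceil\tau/\sqrt a\,\rceil$ terms allowed in \eqref{eq:scheme}. Hence
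\[
E_r(a)\le8g\Bigl(1+\frac{\tau}{\sqrt a}\Bigr)\le16\Bigl(\frac{|\mathsf G|}{ra^2}+\sqrt{ra}\,\log^{3/2}|\mathsf G|\Bigr).
\]
By \eqref{eq:sizes}, the two terms are $a^{\frac12\log_265-\frac73+o(1)}$ and $a^{2/3+o(1)}$. The first exponent is $0.67785\ldots$, which is the larger one. Letting $\ell\to\infty$ in \eqref{eq:etabound} completes the proof of Proposition~\ref{prop:eta}.\qed

\end{document}
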